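# A Short Convergence Proof for Zeroth-Order Extra-Gradient Methods in Black-Box Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained problems whose objective and constraints can only be evaluated may be solved by running the extra-gradient method on their Lagrangian with finite differences. Zhou, Jin, Gao, Wang and Song proved that $\mathcal O(d\epsilon^{-2})$ evaluations suffice with a random two-point estimator (ZOEG), and $\mathcal O(d\epsilon^{-1})$ with a coordinate estimator (ZOCEG). We give a short, self-contained proof of their ZOEG theorem. One reflection of the sampling direction replaces the smoothed function and Stokes' theorem, and the nonexpansiveness of the projection replaces the extra-gradient inequality. The hypotheses are unchanged, and the constant $108$ in the bound becomes $3$. We also recover, in a few lines each, the theorems on ZOCEG and its block variant, and the guarantees on objective value and constraint violation.

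## 1 Introduction

We study the problem

$$\min_{x\in\mathcal X}\ \phi_0(x)\quad\text{s.t.}\quad \phi_j(x)\le 0,\quad j=1,\dots,d_y,\tag{1}$$

in which $\mathcal X\subset\mathbb R^{d_x}$ is compact and convex, and the convex functions $\phi_j$ are accessible only through their values. Zhou et al. [1] pass to the Lagrangian and analyze three algorithms. Their main result [1, Theorem 3.1] states, in the notation of Section 2, that ZOEG satisfies

$$\mathbb E[\Delta(\hat z_K)]\le \frac{\tilde D^2}{2\eta K}+\frac{(9d^2+12)L^2M_2\,\eta+L\tilde DM_1}{K}+108\,\eta dG^2\tag{2}$$

for every step size $\eta>0$. Here $M_1$ and $M_2$ are the sums of the smoothing radii and of their squares.

A proof of such a bound must control the gradient estimator, and there are two standard ways to do so. The first identifies the mean of the estimator with the gradient of a ball average of the function, using Stokes' theorem [2]. At radius $r$ this gives bias at most $Lr$. It is the route of [1], which imports the bias bound from [3] and a variance bound from [4]. The second is Taylor expansion, as in Duchi et al. [5, Lemma 1]. It is more elementary, but its bias bound $dLr/2$ does not give the dimension-free term $L\tilde DM_1/K$ in (2).

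The proof must also control the iterates. For the extra-gradient method [6], this is normally done by combining the optimality conditions of the two projections [7, 8]. A particularly short version is [9, Proposition 1], and a recent version with biased estimates is [10, Theorem O.7]. Sadiev et al. [11, Theorem 2] obtained the complexity $\mathcal O(d\epsilon^{-1})$ for coordinate differences in this way. They also remarked that the extra step brings no advantage with random directions, for which one-step methods already attain $\mathcal O(d\epsilon^{-2})$ [12].

Our contributions are the following.

- **The estimator.** We show that Taylor expansion alone gives the bias $Lr$, once each direction is paired with its mirror image. The bound is known, but we are not aware of this proof of it. Symmetry arguments have other uses in the subject [13, 14], and our second-moment calculation is that of [5].
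- **The iterates.** We show that (2) needs no extra-gradient analysis. The textbook inequality for projected stochastic gradient steps [15] suffices, because the intermediate point is close to the current one. The whole proof consists of Lemma 2.1 and the proof of Theorem 3.1.
- **The other results of [1].** The same inequality handles the block algorithm. For ZOCEG we use a compressed form of the classical argument [7, 9], and claim no new idea.

**Table 1.** Ingredients of the proof of the ZOEG theorem.

| Step | Proof in [1] | This paper |
|---|---|---|
| Bias | Smoothed function and Stokes' theorem, cited | One reflection |
| Noise | Cited variance bound, then two further splittings | $\mathbb E[vv^\top]=I/d$ |
| Iterates | Two optimality conditions and two three-point identities | Nonexpansiveness |
| Last term of (2) | $108\,\eta dG^2$ | $3\,\eta dG^2$ |

Section 2 fixes the setting and treats the estimators. Section 3 proves the ZOEG theorem, Section 4 covers the coordinate algorithms, and Section 5 concludes.

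## 2 Preliminaries

*Notations.* Norms are Euclidean, $e_i$ is the $i$th coordinate vector, and $[\cdot]_+$ is the componentwise positive part. We write $\mathbb B_d$ and $\mathbb S_{d-1}$ for the unit ball and sphere of $\mathbb R^d$, and $\mathcal P_{\mathcal Z}$ for the projection onto $\mathcal Z$. For positive radii $r_k$ and a horizon $K\ge1$, put

$$S_1=\sum_{k=0}^{K-1}r_k,\qquad S_2=\sum_{k=0}^{K-1}r_k^2 .$$

### 2.1 Problem Formulation and Assumptions

Consider $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$, with a saddle point $z^*=(x^*,y^*)$. For problem (1), $f=\phi_0(x)+\langle y,\phi(x)\rangle$ with $\phi=(\phi_1,\dots,\phi_{d_y})$. Let $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $d=d_x+d_y$. Define $F=J\nabla f$, where $J=\operatorname{diag}(I_{d_x},-I_{d_y})$ is an isometry. We adopt the assumptions of [1].

**Assumption 2.1.** $f$ is continuously differentiable, and convex in $x$ and concave in $y$ on $\mathcal Z$.

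**Assumption 2.2.** $f$ is $G$-Lipschitz and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.3.** $\mathcal Z$ is convex and compact, with diameter $\tilde D$.

The algorithms query points outside $\mathcal Z$. Differentiability and Assumption 2.2 are therefore understood on the query region $\mathcal Z+(\sup_k r_k)\mathbb B_d$, as the estimator lemmas of [1] also require. We use $G$ only through $\|\nabla f\|\le G$ on $\mathcal Z$.

For a fixed $u=(u_x,u_y)\in\mathcal Z$, define

$$\Delta_u(z)=f(x,u_y)-f(u_x,y).$$

The duality gap of [1] is $\Delta=\Delta_{z^*}\ge0$. The function $\Delta_u$ is convex. Adding the tangent inequalities for $f(\cdot,y)$ and $f(x,\cdot)$ at $z$ gives

$$\Delta_u(z)\le\langle F(z),z-u\rangle,\qquad z\in\mathcal Z.\tag{3}$$

By Jensen's inequality, it is thus enough to bound the average of $\langle F(z),z-u\rangle$ along the iterates.

### 2.2 Zeroth-Order Gradient Estimators

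Fix $z\in\mathcal Z$ and a radius $r$. For $v\in\mathbb B_d$, split the difference quotient into its linear part and a remainder:

$$q(v):=\frac{f(z+rv)-f(z)}{r}=\langle\nabla f(z),v\rangle+\rho(v).$$

Then $\rho(0)=0$ and $\|\nabla\rho(v)\|=\|\nabla f(z+rv)-\nabla f(z)\|\le Lr\|v\|$. Integrating along segments shows that, on $\mathbb B_d$,

$$\rho\text{ is }Lr\text{-Lipschitz}\qquad\text{and}\qquad|\rho|\le Lr/2.\tag{4}$$

The two-point and coordinate estimators of $F(z)$ are

$$g(z;r;v)=d\,q(v)\,Jv,\qquad \hat g(z;r)=J\sum_{i=1}^dq(e_i)\,e_i .$$

For the latter, (4) immediately gives

$$\|\hat g(z;r)-F(z)\|\le\tfrac12\sqrt d\,Lr.\tag{5}$$

For the former, we need only that a uniform $v\in\mathbb S_{d-1}$ is invariant under reflections and satisfies $\mathbb E[vv^\top]=I/d$.

**Lemma 2.1.** *If $v$ is uniform on $\mathbb S_{d-1}$, then $g=g(z;r;v)$ satisfies*

$$\|\mathbb E[g]-F(z)\|\le Lr,\qquad \mathbb E\|g\|^2\le 2dG^2+\tfrac12d^2L^2r^2 .$$

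**Proof of Lemma 2.1.** The linear part of $q$ contributes exactly $F(z)$ to the mean, so $\mathbb E[g]-F(z)=d\,J\,\mathbb E[\rho(v)v]$. Fix a unit vector $a$ and let $t=\langle a,v\rangle$. The mirror image $v'=v-2ta$ is also uniform, with $\langle a,v'\rangle=-t$ and $\|v-v'\|=2|t|$. Hence, by (4),

$$\big\langle a,\mathbb E[\rho(v)v]\big\rangle=\tfrac12\,\mathbb E\big[(\rho(v)-\rho(v'))\,t\big]\le Lr\,\mathbb E[t^2]=\frac{Lr}{d}.$$

Maximizing over $a$ proves the first bound. For the second, take expectations in

$$\|g\|^2=d^2q(v)^2\le 2d^2\langle\nabla f(z),v\rangle^2+\tfrac12d^2L^2r^2.\qquad\blacksquare$$

## 3 Zeroth-Order Extra-Gradient

### 3.1 Algorithm Design

All three algorithms of [1] start from $z_0\in\mathcal Z$, iterate

$$z_k^+=\mathcal P_{\mathcal Z}[z_k-\eta g_k],\qquad z_{k+1}=\mathcal P_{\mathcal Z}[z_k-\eta g_k^+],\tag{6}$$

and return $\hat z_K=\frac1K\sum_{k=0}^{K-1}z_k^+$. In ZOEG,

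$$g_k=g(z_k;r_k;v_k),\qquad g_k^+=g(z_k^+;r_k;w_k),$$

where all the $v_k$ and $w_k$ are independent and uniform on $\mathbb S_{d-1}$. Throughout, $H_k=\frac12\|z_k-u\|^2$.

### 3.2 Finite-Sample Analysis

**Theorem 3.1.** *Under Assumptions 2.1–2.3, for every $\eta>0$, $K\ge1$ and $u\in\mathcal Z$, ZOEG satisfies*

$$\mathbb E[\Delta_u(\hat z_K)]\le\frac{\tilde D^2}{2\eta K}+\frac{\frac34d^2L^2S_2\,\eta+L\tilde DS_1}{K}+3\eta dG^2 .$$

**Proof of Theorem 3.1.** The projection is nonexpansive and fixes $u$ and $z_k$. Therefore

$$\|z_{k+1}-u\|\le\|z_k-\eta g_k^+-u\|,\qquad\|z_k^+-z_k\|\le\eta\|g_k\|.$$

Squaring the first inequality gives $\langle g_k^+,z_k-u\rangle\le(H_k-H_{k+1})/\eta+\frac\eta2\|g_k^+\|^2$. The second gives $\langle g_k^+,z_k^+-z_k\rangle\le\frac\eta2(\|g_k^+\|^2+\|g_k\|^2)$. Their sum is

$$\langle g_k^+,z_k^+-u\rangle\le\frac{H_k-H_{k+1}}{\eta}+\eta\|g_k^+\|^2+\frac\eta2\|g_k\|^2.\tag{7}$$

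Now take expectations. Since $w_k$ is independent of $z_k^+$, Lemma 2.1 lets us replace $g_k^+$ by $F(z_k^+)$ on the left at a cost of at most $L\tilde Dr_k$. Since also $v_k$ is independent of $z_k$, the lemma bounds both squared norms. With (3), we obtain

$$\mathbb E[\Delta_u(z_k^+)]\le\frac{\mathbb E[H_k-H_{k+1}]}{\eta}+L\tilde Dr_k+3\eta dG^2+\tfrac34\eta d^2L^2r_k^2.\tag{8}$$

Average over $k=0,\dots,K-1$, and use $H_0\le\tilde D^2/2$, $H_K\ge0$ and the convexity of $\Delta_u$. $\blacksquare$

Taking $u=z^*$ gives (2), with no term larger than in [1]. For example, if $\eta=\tilde D/(G\sqrt{6dK})$ and $S_1\le G/(L\sqrt d)$, the bound is at most $4\tilde DG\sqrt{d/K}$. An iteration uses four function values, so the oracle complexity is $\mathcal O(d\epsilon^{-2})$.

The printed statement of [1, Theorem 3.1] differs from its proof in two indices. It starts the sums $M_1,M_2$ at $k=1$, and it averages $z_k$ rather than $z_k^+$. Theorem 3.1 covers the version proved there. The printed version is also true.

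**Corollary 3.2.** *Let $M_1=\sum_{k\ge1}r_k$ and $M_2=\sum_{k\ge1}r_k^2$. Let $\bar z$ be the average over $0\le k<K$ of either the $z_k$ or the $z_k^+$. Under the hypotheses of Theorem 3.1,*

$$\mathbb E[\Delta_u(\bar z)]\le\frac{\tilde D^2}{2\eta K}+\frac{\frac54d^2L^2M_2\,\eta+L\tilde DM_1}{K}+8\eta dG^2 .$$

**Proof of Corollary 3.2.** By (3), $\Delta_u\le G\tilde D$ on $\mathcal Z$, so the claim is trivial unless $\tilde D<2\eta KG$. In that case, the index $k=0$ contributes at most $G\tilde D/K\le2\eta G^2$ to the average of the gaps. Moreover, $\Delta_u$ is $2G$-Lipschitz on $\mathcal Z$, so

$$\Delta_u(z_k)\le\Delta_u(z_k^+)+2\eta G\|g_k\|\le\Delta_u(z_k^+)+\eta G^2+\eta\|g_k\|^2 .$$

Thus (8) holds for both $z_k$ and $z_k^+$ after adding $3\eta dG^2+\frac12\eta d^2L^2r_k^2$ to its right side. Sum over $1\le k<K$ and use $H_1\le\tilde D^2/2$. $\blacksquare$

Because $u$ is arbitrary, the guarantees for problem (1) follow by two substitutions, a standard device in primal-dual analysis (cf. [16]).

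**Proposition 3.1.** *Let $f$ be the Lagrangian of (1), let $x^*$ solve (1) with value $\phi_0^*$, and let $0\in\mathcal Y\subseteq\mathbb R_+^{d_y}$. Let $R>0$ be such that $y^*+Rp\in\mathcal Y$ for every unit vector $p\ge0$. If a random point $\hat z=(\hat x,\hat y)\in\mathcal Z$ satisfies $\mathbb E[\Delta_u(\hat z)]\le B$ for every $u\in\mathcal Z$, then*

$$\mathbb E[\phi_0(\hat x)]-\phi_0^*\le B,\qquad\big\|[\mathbb E\,\phi(\hat x)]_+\big\|\le B/R .$$

**Proof of Proposition 3.1.** For the first bound, take $u=(x^*,0)$ and note that $f(x^*,\hat y)\le\phi_0^*$. For the second, let $s=[\mathbb E\,\phi(\hat x)]_+$. If $s=0$, the bound holds because $B\ge\mathbb E[\Delta(\hat z)]\ge0$. Otherwise, $u=(x^*,y^*+Rs/\|s\|)$ gives $B\ge\mathbb E[\Delta(\hat z)]+R\|s\|\ge R\|s\|$. $\blacksquare$

## 4 Zeroth-Order Coordinate Extra-Gradient

### 4.1 Algorithm Design

ZOCEG is iteration (6) with $g_k=\hat g(z_k;r_k)$ and $g_k^+=\hat g(z_k^+;r_k)$. Projecting onto $\mathcal X$ and $\mathcal Y$ separately, as in [1], is the same as projecting onto $\mathcal Z$. By (5), both estimates have error at most $\delta_k:=\frac12\sqrt d\,Lr_k$.

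### 4.2 Finite-Sample Analysis

**Theorem 4.1.** *Under Assumptions 2.1–2.3, if $\eta>0$ and $\eta L\le1$, then for every $K\ge1$ and $u\in\mathcal Z$, ZOCEG satisfies*

$$\Delta_u(\hat z_K)\le\frac{\tilde D^2}{2\eta K}+\frac{\sqrt d\,L\tilde DS_1}{K}.$$

**Proof of Theorem 4.1.** Split $z_k-u$ into $a=z_k-z_k^+$, $b=z_k^+-z_{k+1}$ and $c=z_{k+1}-u$. The optimality conditions of the two projections, tested at $z_{k+1}$ and $u$ respectively, read

$$\eta\langle g_k,b\rangle\le\langle a,b\rangle,\qquad\eta\langle g_k^+,c\rangle\le\langle a+b,c\rangle .$$

The vector $F(z_k^+)$ lies within $L\|a\|+\delta_k$ of $g_k$ and within $\delta_k$ of $g_k^+$. Since $\|b\|,\|c\|\le\tilde D$ and $\eta L\|a\|\|b\|\le\frac12(\|a\|^2+\|b\|^2)$, we get

$$\begin{aligned}\eta\langle F(z_k^+),b+c\rangle&\le\langle a,b\rangle+\langle a+b,c\rangle+\tfrac12\|a\|^2+\tfrac12\|b\|^2+2\eta\delta_k\tilde D\\&=\tfrac12\|a+b+c\|^2-\tfrac12\|c\|^2+2\eta\delta_k\tilde D\\&=H_k-H_{k+1}+2\eta\delta_k\tilde D .\end{aligned}$$

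As $b+c=z_k^+-u$, applying (3) and averaging over $k$ completes the proof. $\blacksquare$

If $S_1\le M_3/(\sqrt{d_x}+\sqrt{d_y})$, the bound is at most $\frac1{2K}(\tilde D^2/\eta+2LM_3\tilde D)$. The ZOCEG theorem of [1] has $3$ in place of the last $2$, and requires $\eta L\le\frac12$. Each iteration uses $2(d+1)$ function values, so the oracle complexity is $\mathcal O(d\epsilon^{-1})$.

*Remark.* Here the sum of the radii must include $r_0$, as it does in the proof given in [1]. To see this, take $f=x^2/2-Ax$ on $[0,1]^2$ with $A\ge1$, $x_0=0$ and $r_0=2A$. Then $x_0^+=0$, so $\Delta(\hat z_2)\ge A/2-3/8$. This is unbounded in $A$, while $L$ and $\tilde D$ stay fixed.

### 4.3 Zeroth-Order Block Coordinate Extra-Gradient

Write $\hat g_k=\hat g(z_k;r_k)$ and $\hat g_k^+=\hat g(z_k^+;r_k)$. The block algorithm ZOBCEG forms $g_k$ from $\hat g_k$ by keeping $\tau_x$ uniformly chosen $x$-coordinates and $\tau_y$ uniformly chosen $y$-coordinates, and setting the rest to zero. It forms $g_k^+$ from $\hat g_k^+$ in the same way. All these choices are independent. Let $\tilde d=\max\{d_x/\tau_x,\ d_y/\tau_y\}$.

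**Theorem 4.2.** *Under Assumptions 2.1–2.3, for every $\eta>0$, $K\ge1$ and $u\in\mathcal Z$, ZOBCEG satisfies*

$$\mathbb E[\Delta_u(\hat z_K)]\le\frac{\tilde d\tilde D^2}{2\eta K}+\frac{\sqrt d\,L\tilde DS_1}{2K}+\frac{3\eta dL^2S_2}{4K}+3\eta G^2 .$$

**Proof of Theorem 4.2.** Inequality (7) used only nonexpansiveness, so it holds separately on $\mathcal X$ and on $\mathcal Y$. Multiply these two versions by $d_x/\tau_x$ and $d_y/\tau_y$, add them, and take expectations. The weights cancel the probabilities of keeping a coordinate, both in the inner product and in the squared norms. With

$$V_k=\frac{d_x}{2\tau_x}\|x_k-u_x\|^2+\frac{d_y}{2\tau_y}\|y_k-u_y\|^2\le\frac{\tilde d\tilde D^2}{2},$$

the result is

$$\mathbb E\langle\hat g_k^+,z_k^+-u\rangle\le\mathbb E\Big[\frac{V_k-V_{k+1}}\eta+\eta\|\hat g_k^+\|^2+\frac\eta2\|\hat g_k\|^2\Big].$$

By (5), each squared norm is at most $2G^2+2\delta_k^2$, and replacing $\hat g_k^+$ by $F(z_k^+)$ on the left costs at most $\delta_k\tilde D$. Apply (3) and average over $k$. $\blacksquare$

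No term exceeds its counterpart in the ZOBCEG theorem of [1], whose last term is $24\eta G^2$. If $r_0$ is omitted from the sums, the first step of Corollary 3.2 applies again and raises our $3\eta G^2$ to $5\eta G^2$. Proposition 3.1 transfers Theorems 4.1 and 4.2 to problem (1).

## 5 Conclusions

The ZOEG theorem of [1] follows from a Taylor remainder, one reflection and the nonexpansiveness of the projection. The same one-step inequality gives the block theorem. The optimality conditions of the projections are needed only for the $\mathcal O(1/K)$ rate of ZOCEG.

The proof of (7) uses nothing about the direction of $g_k$. The bound for ZOEG therefore draws no benefit from the extra step, which is consistent with the similar performance of ZOEG and zeroth-order gradient descent ascent reported in [1].
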